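\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\cd}{{\mathcal D}}
\newcommand{\ch}{{\mathcal H}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\val}{Val}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\E}{\mathbb E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}

\title{A short proof that more data speeds up\\ learning halfspaces over sparse vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Linial and Shalev-Shwartz proved that if random 3CNF formulas with $O(n^{1+\mu})$ clauses are hard to refute, then no efficient algorithm agnostically learns halfspaces over $3$-sparse vectors from $O(n^{1+\mu}/\epsilon^2)$ examples. Their proof passes through majority formulas. It depends on a theorem of Feige, which in turn requires a spectral or semidefinite certificate.

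We prove the same theorem by one direct reduction from 3CNF formulas. The analysis uses only Chebyshev's inequality and the fact that every assignment satisfies $7/8$ of all possible clauses. A four-vector gadget also recovers their stronger statement about homogeneous halfspaces with $\pm1$ weights.
\end{abstract}

\section{Introduction}

A training set can be large enough to determine a good classifier and still be too small for such a classifier to be found quickly. Daniely, Linial and Shalev-Shwartz \cite{DLS13} were the first to exhibit this phenomenon in a natural supervised learning problem. Their hardness assumption concerns random 3CNF formulas, but their reduction starts from random majority formulas. The bridge between the two is a theorem of Feige \cite{Feige02}, which they quote without proof. This suggests the following question.

\begin{quotation}
\noindent{\em Question 1:} Does the tradeoff between data and time follow from the 3CNF assumption by a direct, elementary argument?
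\end{quotation}
This note answers it positively, and contains:
\begin{itemize}
\item A self-contained proof of the main theorem of \cite{DLS13}, with the same assumption and the same conclusion (Theorem \ref{thm:main}). Feige's theorem is neither used nor reproved.
\item An elementary proof of the strengthening, also stated in \cite{DLS13}, to homogeneous halfspaces with binary weights (Theorem \ref{thm:binary}).
\end{itemize}

The instances in the learning problem form the set $C_{n,3}$ of vectors in $\{-1,1,0\}^n$ with at most three nonzero coordinates. The learner competes with the class
\[
\ch_{n,3}=\{h_{w,b}:C_{n,3}\to\{\pm1\}\mid w\in\mathbb R^n,\ b\in\mathbb R\},
\qquad h_{w,b}(x)=\sign(\inner{w,x}+b).
\]
Learning is agnostic, so the labels are arbitrary. It is also improper, so the learner may return any efficiently computable classifier. The tradeoff established in \cite{DLS13} has three parts.
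\begin{enumerate}
\item With unlimited time, $O(n/\epsilon^2)$ examples suffice, by the VC bound.
\item In polynomial time, $O(n^3/\epsilon^2)$ examples suffice, by a majority vote at each point of $C_{n,3}$. A more elaborate algorithm needs only $\tilde O(n^2/\epsilon^2)$.
\item In polynomial time, $O(n/\epsilon^2)$ examples do not suffice under Feige's assumption. Neither do $O(n^{1+\mu}/\epsilon^2)$ examples, under its analogue for denser formulas.
\end{enumerate}
Item 3 is their main theorem, and it is the subject of this note.

\subsection{Previous approaches, difficulties, and the present technique}

The proof in \cite{DLS13} has two stages. The first is Feige's reduction from 3CNF formulas to majority formulas. The second turns majority clauses into labeled examples, trains the learner on a small part of them, and tests it on all of them. Majority is convenient because it is an odd function, so negating a positive example produces a negative one.

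The difficulty is in the first stage. An assignment might make one literal true in half of the clauses and two literals true in the other half. It would then satisfy the whole 3CNF formula but only half of the corresponding majorities, which is no better than chance. Feige excludes this by certifying, for all assignments at once, that about half of the literal occurrences are true and that at most about $3/4$ of the clauses contain both a true and a false literal. The latter certificate is obtained by spectral or semidefinite methods.

Later work developed the second stage into a general method \cite{DLS14}, and then into equivalences between learning and refutation, due to Vadhan \cite{Vadhan17} and to Kothari and Livni \cite{KL18}. These equivalences concern samples with random labels. A 3CNF formula supplies only positive examples, so a source of negative examples is still needed.

Daniely and Shalev-Shwartz \cite{DS16} found such a source in their lower bound for learning DNFs: they replace a random half of the constraints by fresh random constraints that carry the opposite label. To keep the sample realizable, they first group many clauses into each constraint. The resulting instances are not $3$-sparse, and the grouping loses more than a constant factor in the number of examples. Related reductions, for one-sided learning of conjunctions, were given by Durgin and Juba \cite{DJ19}.

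The proof below takes the subsample-and-test scheme from \cite{DLS13} and the fresh negative examples from \cite{DS16}. The observation added here is that, for this problem, neither majorities nor grouping are needed. The clauses satisfied by an assignment already form a halfspace, with bias $2$. This halfspace misclassifies $7/8$ of the fresh negative examples. Its overall error is nevertheless about $7/16<1/2$, and an agnostic learner is obliged to match that.

\section{Background and notation}

The definitions are those of \cite{DLS13}. Throughout, $n\ge3$, and $e_j$ is the $j$'th standard basis vector.

\subsection{Learning algorithms}

For a distribution $\cd$ on $C_{n,3}\times\{\pm1\}$, write $\Err_\cd(h)=\Pr_{(x,y)\sim\cd}(h(x)\ne y)$. A possibly randomized algorithm $L$ {\em learns a class $\ch$ using $s(n,\epsilon)$ examples} if the following holds for every $\cd$. Given more than $s(n,\epsilon)$ independent examples from $\cd$, it returns a function $h:C_{n,3}\to\{\pm1\}$ that, with probability at least $9/10$, satisfies
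\[
\Err_\cd(h)\le\min_{h'\in\ch}\Err_\cd(h')+\epsilon .
\]
It is {\em efficient} if both running $L$ and evaluating $h$ take polynomial time.

\subsection{Refuting random 3SAT formulas}

A {\em clause} is a disjunction of three literals on distinct variables. Represent the $j$'th variable by $e_j$, its negation by $-e_j$, and a clause by the sum of its literals. This identifies the clauses with the set $X_n\subset C_{n,3}$ of vectors with exactly three nonzero coordinates. An {\em assignment} is a vector $\psi\in\{\pm1\}^n$, where $1$ means true. Of the eight clauses on any three variables, $\psi$ violates exactly one, so $\psi$ satisfies exactly $7/8$ of $X_n$.

A {\em 3CNF formula} is a sequence $\phi=(x_1,\ldots,x_m)\in X_n^m$. Its value $\val(\phi)$ is the largest fraction of its clauses that a single assignment satisfies. In a {\em random} formula the clauses are independent and uniform in $X_n$. A randomized polynomial time algorithm {\em $\eta$-refutes} random formulas with $m=m(n)$ clauses if it has two properties.
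\begin{itemize}
\item {\em Soundness:} On every $\phi$ with $\val(\phi)\ge1-\eta$, it answers ``exceptional'' with probability at least $3/4$.
\item {\em Completeness:} On a random $\phi$, it answers ``typical'' with probability $1-o(1)$, taken over both $\phi$ and its own coins.
\end{itemize}

\begin{conjecture}[$\mu$-R3SAT hardness assumption \cite{Feige02,DLS13}]\label{conj}
For each $\eta>0$ and each sufficiently large integer $\Delta$, random formulas with $\lceil\Delta n^{1+\mu}\rceil$ clauses cannot be $\eta$-refuted in polynomial time.
\end{conjecture}
The case $\mu=0$ is Feige's assumption.

\section{Lower bounds for learning $\ch_{n,3}$}

\begin{theorem}[main; Theorem 3.1 of \cite{DLS13}]\label{thm:main}
Fix $0\le\mu\le0.5$. Under the $\mu$-R3SAT hardness assumption, $\ch_{n,3}$ cannot be learned efficiently using $O(n^{1+\mu}/\epsilon^2)$ examples.
\end{theorem}

\noindent{\em Proof idea:} Ask the learner to tell the clauses of $\phi$ from fresh random clauses. A satisfying assignment accepts all of the former and only $7/8$ of the latter, so if there is one, the learner must find a classifier with a similar gap. If $\phi$ is random, the clauses that the learner has not seen are themselves fresh random clauses, and almost no gap is possible.

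\begin{proof}
Suppose that $L$ is such a learner, and run it with $\epsilon=0.01$. Let $m=\lceil\Delta n^{1+\mu}\rceil$. For every sufficiently large constant $\Delta$, a sample of size $\lfloor m/100\rfloor$ is enough for $L$. For each such $\Delta$ we will $0.01$-refute random formulas with $m$ clauses, contradicting Conjecture \ref{conj}.

Given $\phi=(x_1,\ldots,x_m)$, let $\cd_\phi$ be the distribution that produces
\[
(x_i,+1)\ \text{ for a uniform } i\in[m],
\qquad\text{or}\qquad
(u,-1)\ \text{ for a uniform } u\in X_n,
\]
each with probability $1/2$. For a classifier $h$, let $f_h(x)$ be $1$ if $h(x)=1$ and $0$ otherwise, and define $\gap(h)=1-2\Err_{\cd_\phi}(h)$. Separating the two labels gives
\begin{equation}\label{eq:gap}
\gap(h)=\frac1m\sum_{i=1}^m\Big(f_h(x_i)-\E_{u\in X_n}f_h(u)\Big).
\end{equation}
The refutation algorithm has two steps.
\begin{enumerate}
\item Run $L$ on $\lfloor m/100\rfloor$ independent examples from $\cd_\phi$, and let $h$ be its output.
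\item Answer ``exceptional'' if $\gap(h)\ge0.03$, and ``typical'' otherwise.
\end{enumerate}
Since $|X_n|=8\binom n3$, the gap can be computed exactly in polynomial time.

\medskip
\noindent{\em Soundness.} Let $\psi$ satisfy at least a $0.99$ fraction of the clauses of $\phi$. For a clause $x$, the inner product $\inner{\psi,x}$ is $-3$ if $\psi$ violates $x$, and is at least $-1$ otherwise. So the halfspace $h_{\psi,2}\in\ch_{n,3}$ accepts exactly the clauses that $\psi$ satisfies, and by \eqref{eq:gap},
\[
\gap(h_{\psi,2})\ge0.99-\tfrac78=0.115 .
\]
With probability at least $9/10$, the error of $h$ exceeds that of $h_{\psi,2}$ by at most $0.01$. In that case $\gap(h)\ge0.095$, and the answer is ``exceptional''.

\medskip
\noindent{\em Completeness.} Let $\phi$ be random. Condition on the algorithm's random choices: the labels, the indices $i$, the fresh clauses $u$, and the coins of $L$. All of these are independent of $\phi$. Let $I$ be the set of indices drawn, so that $|I|\le m/100$, and condition also on the clauses $x_i$ with $i\in I$. Now $h$ is fixed, while the other clauses are still independent and uniform.

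The summands of \eqref{eq:gap} with $i\in I$ are therefore constants, each at most $1$. The remaining summands are independent, with mean $0$ and variance at most $1$. Hence $\gap(h)$ has mean at most $0.01$ and variance at most $1/m$. By Chebyshev's inequality,
\[
\Pr\big(\gap(h)\ge0.03\big)\le\frac{1}{(0.02)^2\,m}=o(1).
\]
This bound holds for every outcome of the conditioning, so the answer is ``typical'' with probability $1-o(1)$.
\end{proof}

\section{Lower bounds for learning $\ch^d_{n,3}$}

The proof of the main theorem is now complete. It is noted in \cite{DLS13} that the lower bound persists for the subclass $\ch^d_{n,3}=\{h_{w,0}\mid w\in\{\pm1\}^n\}$. The halfspace $h_{\psi,2}$ is not of this form. However, its bias can be simulated by adding one coordinate and replacing each clause by one of four vectors.

\begin{theorem}\label{thm:binary}
Theorem \ref{thm:main} holds with $\ch^d_{n,3}$ in place of $\ch_{n,3}$.
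\end{theorem}

\begin{proof}
To a clause $x=a_1+a_2+a_3$ with literals $a_1,a_2,a_3$, attach four vectors in $C_{n+1,3}$:
\[
-x,\qquad a_1+a_2+e_{n+1},\qquad a_1+a_3+e_{n+1},\qquad a_2+a_3+e_{n+1}.
\]
For an assignment $\psi$, their inner products with $w=(\psi,1)$ are as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
true literals in $x$ & first vector & other three, in some order & number positive\\ \hline
$0$ & $3$ & $-1,\,-1,\,-1$ & $1$\\
$1$ & $1$ & $-1,\,1,\,1$ & $3$\\
$2$ & $-1$ & $1,\,1,\,3$ & $3$\\
$3$ & $-3$ & $3,\,3,\,3$ & $3$
\end{tabular}
\end{center}
Modify $\cd_\phi$ by replacing the clause drawn, whatever its label, with a uniformly chosen one of its four vectors. Let $f_h(x)\in[0,1]$ now be the fraction of the four vectors of $x$ on which $h$ equals $1$. Then \eqref{eq:gap} still holds. Run the same two steps with a learner for $\ch^d_{n+1,3}$. The sample is large enough for all large $\Delta$, since $(n+1)^{1+\mu}\le3n^{1+\mu}$.

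For soundness, the table shows that $f_{h_{w,0}}(x)$ is $3/4$ if $\psi$ satisfies $x$, and $1/4$ otherwise. So if $\psi$ satisfies at least a $0.99$ fraction of $\phi$, then $\gap(h_{w,0})\ge0.115/2$. With probability at least $9/10$ we then have $\gap(h)\ge0.115/2-0.02>0.03$.

For completeness, include the choices among the four vectors in the conditioning. The earlier argument then applies unchanged, as it used only that $f_h$ is a fixed function from $X_n$ to $[0,1]$.
\end{proof}

\section{Discussion}

The lower bound of \cite{DLS13} follows from comparing a formula with fresh random clauses, and no structural property of the formula has to be certified first.

The constants play no special role. Given any $0\le\eta<1/8$, choose a rational $\gamma$ with $0<\gamma\le(1/8-\eta)/10$, and use accuracy $\gamma$, sample size $\lfloor\gamma m\rfloor$ and threshold $3\gamma$. If $\val(\phi)\ge1-\eta$, the halfspace in either proof has gap at least $5\gamma$, and the learner loses at most $2\gamma$. A random formula reaches the threshold with probability at most $1/(4\gamma^2m)$. Both theorems therefore need the hardness assumption for only a single $\eta<1/8$. This is the whole meaningful range, since every formula has value at least $7/8$.

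\medskip
\noindent{\bf Open questions.} On satisfiable formulas, the halfspaces used above have error $7/16$ and $15/32$, whereas the route through Feige's theorem produces a halfspace with error about $1/4$. This quantity does not enter either theorem, but it matters for learners that only approximate the optimal error within a constant factor. Can an equally elementary reduction reach $1/4$?

\begin{thebibliography}{9}

\bibitem{DLS13}
A.~Daniely, N.~Linial and S.~Shalev-Shwartz.
More data speeds up training time in learning halfspaces over sparse vectors.
In {\em NIPS}, pages 145--153, 2013. arXiv:1311.2271.

\bibitem{DLS14}
A.~Daniely, N.~Linial and S.~Shalev-Shwartz.
From average case complexity to improper learning complexity.
In {\em STOC}, 2014. arXiv:1311.2272.

\bibitem{DS16}
A.~Daniely and S.~Shalev-Shwartz.
Complexity theoretic limitations on learning DNF's.
In {\em COLT}, 2016. arXiv:1404.3378.

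\bibitem{DJ19}
A.~Durgin and B.~Juba.
Hardness of improper one-sided learning of conjunctions for all uniformly falsifiable CSPs.
In {\em ALT}, pages 369--382, 2019.

\bibitem{Feige02}
U.~Feige.
Relations between average case complexity and approximation complexity.
In {\em STOC}, 2002.

\bibitem{KL18}
P.~K.~Kothari and R.~Livni.
Agnostic learning by refuting.
In {\em ITCS}, 2018. arXiv:1709.03871.

\bibitem{Vadhan17}
S.~Vadhan.
On learning vs.\ refutation.
In {\em COLT}, pages 1835--1848, 2017.

\end{thebibliography}

\end{document}
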